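# Where is the white noise? Universality of the stochastic Airy operator through the Airy–Green function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bykhovskaya, Gorin, and Sodin introduced the Airy–Green function to describe critical signals in models that have no known tridiagonal structure. We show that this function is the Weyl function of the stochastic Airy operator, and that a Fredholm determinant recovers from it the Brownian motion driving the operator. We deduce that the Householder tridiagonalization of a Wigner matrix converges to the stochastic Airy operator. So do the tridiagonal models of regular one-cut $\beta$-ensembles, with no convexity assumption. For a uniformly random starting vector more is true. The first $O(N^{1/3})$ Lanczos coefficients of an $N\times N$ Wigner matrix, even one with discrete entries, are within $o(1)$ in total variation of the independent Gaussian and chi variables of the Gaussian case. Among rigid ensembles this property is equivalent to edge universality.

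## 1. Introduction

### 1.1. Motivation

The top of the spectrum of a large random matrix has two descriptions. The first is a point process: the rescaled largest eigenvalues converge to the Airy point process. This is known for a very wide range of ensembles.

The second is an operator. A Gaussian matrix is conjugate to a tridiagonal matrix with independent entries [Tr, DE]. The corner of that matrix converges [ES, RRV] to the stochastic Airy operator
$$\mathcal H=-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}B'(x),\qquad x>0,\tag{1.1}$$
where $B$ is a Brownian motion. The operator carries more information than its spectrum. For instance, a signal of critical strength added to the matrix becomes a boundary condition for $\mathcal H$ [BV1].

The usual route to (1.1) needs a formula for the joint law of the tridiagonal entries. A Wigner matrix with non-Gaussian entries offers none. Its $k$th tridiagonal entries are built from Hankel determinants of order $k$, and the relevant $k$ are of order $N^{1/3}$.

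Bykhovskaya, Gorin, and Sodin [BGS], whose goal was inference on signal strength, avoided the operator for reasons of this kind. They introduced a random meromorphic function, the Airy–Green function, and proved convergence to it from two inputs: the Airy limit of the eigenvalues and a local law.

Two questions remain. Are the Airy–Green function and the stochastic Airy operator the same object? Is the white noise in (1.1) special to solvable models, or is it present in other random matrices too?

### 1.2. Models and results

We consider matrices whose eigenvalues stay close to the quantiles of a density with two square-root edges. The main examples are Wigner matrices and one-cut $\beta$-ensembles. We prove three theorems.

1. **Total variation (Theorem 3.1).** Run the Lanczos algorithm from a random vector, or from a fixed number of them. For $o(N^{1/3})$ steps, two ensembles with the same limit shape give outputs that merge in total variation. For $O(N^{1/3})$ steps, this holds if and only if their extreme eigenvalues have the same limits in distribution.

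2. **Inversion (Theorem 3.3).** The Airy–Green function is the Weyl function of $\mathcal H$. The Brownian motion is an explicit function of its poles and residues.

3. **Operator universality (Theorem 3.5).** If the top eigenvalues have the Airy limit and the starting vector is sufficiently generic, then the tridiagonal form converges to $\mathcal H$. As a consequence, so does the Householder reduction of a Wigner matrix, which uses no extra randomness.

### 1.3. Statistical and numerical contributions

Deift, Menon, Olver, and Trogdon [DMOT] observed numerically that iterative algorithms behave universally on random data. For Krylov methods on sample covariance matrices, this was proved for a fixed number of steps in [PT], and for a smaller power of $N$ than $N^{1/3}$ in [DT]. In those regimes the output is a small perturbation of a deterministic sequence. Theorem 3.1 reaches the depth at which the algorithm resolves individual eigenvalues, and it applies to every function of the output at once.

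In [BGS, Section 6.1] it is conjectured that confidence intervals calibrated on Gaussian noise remain accurate for other noise. Theorem 4.1 confirms this for Wigner noise and uniformly random signal directions, uniformly over all signal strengths.

### 1.4. Mathematical contributions

Krishnapur, Rider, and Virág [KRV] proved convergence to $\mathcal H$ for $\beta$-ensembles with uniformly convex polynomial potentials, and deduced edge universality. We argue in the opposite direction, from the spectrum to the operator, so we never need the law of the tridiagonal entries. Operator limits at the edge are also studied in the recent preprint [Kw]. We have not compared its statements with Theorem 3.5 in detail, and we do not use them.

Painchaud and Paquette [PP] found the law of the spectral weights of $\mathcal H$, which identifies the law of its Weyl function up to an additive constant. The new part of Theorem 3.3 is the inverse map. Bao, Wang, and Zhu [BWZ] use Airy–Green functions to describe eigenvectors under critical spikes.

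The idea of passing from limits of Weyl functions to limits of operators appears in [ELS], in a topology too weak to see the recurrence coefficients. To reach the coefficients we use the Gelfand–Levitan equation [GL], in the discrete form of [CK] and the determinant form of [Dy].

The total variation theorem rests on one observation: a displacement of the eigenvalues with odd indices can be absorbed by the random weights of those with even indices. We combine it with polynomial inequalities of the type in [MT] and with Malliavin's integration by parts, as used in [NP]. We know of no earlier total variation result of this kind.

### 1.5. Outline of the paper

Section 2 describes the models, and Section 3 states the main theorems. Section 4 treats confidence intervals. Section 5 lists what remains open, and Section 6 concludes. The proofs occupy three appendices.

## 2. Noise matrices and their tridiagonal forms

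### 2.1. Tridiagonalization

Let $\lambda_1\ge\dots\ge\lambda_N$ be real numbers, let $X_j\ge0$ be weights, and put
$$\mu=\frac1N\sum_{j=1}^NX_j\delta_{\lambda_j}.\tag{2.1}$$
The orthonormal polynomials of $\mu/\mu(\mathbb R)$ satisfy
$$xP_k=a_{k+1}P_{k+1}+b_{k+1}P_k+a_kP_{k-1}.$$
The *Jacobi matrix* $J$ of $\mu$ has diagonal entries $b_1,b_2,\dots$ and off-diagonal entries $a_1,a_2,\dots$.

Suppose that $A$ is a symmetric matrix with eigenvalues $\lambda_j$ and orthonormal eigenvectors $\psi_j$, and that $X_j=\langle v,\psi_j\rangle^2$ for a vector $v$. Then $J$ is the matrix of $A$ in the basis obtained by orthonormalizing $v,Av,A^2v,\dots$. This is the Lanczos algorithm. For $v=e_1$ it gives the Householder tridiagonalization of $A$.

### 2.2. The Gaussian case

The $\beta$-ensemble with potential $V$ has density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big(-\frac{\beta N}2\sum_iV(\lambda_i)\Big).$$
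The Gaussian ensemble has $V(x)=x^2/2$. For $\beta=1$ it is the spectrum of the Gaussian Orthogonal Ensemble (GOE).

**Proposition** ([Tr, DE]). *For the Gaussian $\beta$-ensemble with independent weights of law $\chi^2_\beta/\beta$, the entries of $J$ are independent, and*
$$b_k\sim\mathcal N\Big(0,\frac2{\beta N}\Big),\qquad a_k\sim\frac{\chi_{\beta(N-k)}}{\sqrt{\beta N}}.\tag{2.2}$$

**Proposition** ([RRV]). *For this ensemble, the variables $N^{2/3}(\lambda_j-2)$ converge jointly in law to the Airy$_\beta$ point process $\mathfrak a_1>\mathfrak a_2>\cdots$. The points $-\mathfrak a_j$ are distributed as the Dirichlet eigenvalues of $\mathcal H$.*

### 2.3. General noise

Fix a probability density
$$\rho(x)=h(x)\frac{\sqrt{4-x^2}}{2\pi},\qquad|x|\le2,\tag{2.3}$$
where $h$ is positive and analytic on $[-2,2]$. Define $\gamma(t)$ by $N\int_{\gamma(t)}^2\rho=t$, and set
$$n=(h(2)N)^{1/3},\qquad\gamma_j=\gamma(j-\tfrac12),\qquad\hat\jmath=\min(j,N+1-j).$$
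Then $2-|\gamma_j|\asymp n^{-2}\hat\jmath^{2/3}$ and $\gamma_j-\gamma_{j+1}\asymp n^{-2}\hat\jmath^{-1/3}$.

**Assumption 2.1** (rigidity). The random variables $\Xi_N=\max_jn^2\,\hat\jmath^{1/4}|\lambda_j-\gamma_j|$ are tight.

The *edge coordinates* are
$$x_j^+=n^2(\lambda_j-2),\qquad x_j^-=n^2(-2-\lambda_{N+1-j}).$$
Two ensembles *have the same edge statistics* if, for every bounded continuous function of finitely many $x_j^+$ and $x_j^-$, the difference of the two expectations tends to zero.

A *Wigner matrix* is a real symmetric matrix whose entries on and above the diagonal are independent and centered, with
$$\mathbb EA_{ij}^2=(1+\delta_{ij})/N,\qquad\mathbb P(\sqrt N|A_{ij}|>t)\le Ce^{-t^c}.$$
A $\beta$-ensemble is *regular* if its equilibrium density has the form (2.3) and $V$ meets the standing hypotheses of [BMP] and [BFG]. This includes all confining polynomials with such a density whose effective potential is minimal only on $[-2,2]$. We identify a $\beta$-ensemble with a diagonal matrix.

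**Proposition 2.2.** *Wigner matrices (with $h\equiv1$, $\beta=1$) and regular $\beta$-ensembles satisfy Assumption 2.1, and $(x_j^+)$ converges to the Airy$_\beta$ process. Wigner matrices have the same edge statistics as the GOE.*

## 3. Asymptotics of the tridiagonal form

### 3.1. Universality in total variation

Fix $r\ge1$. Let $Z$ be an $N\times r$ matrix of independent standard Gaussians, independent of $A$. The *transcript of depth $d$* is
$$\mathcal M_d(A)=\big(Z^{\mathsf T}A^lZ\big)_{0\le l\le d}.$$
The first $k$ steps of the block Lanczos algorithm are a function of $\mathcal M_{2k}(A)$. More generally, $\mathcal M_{2k}(A)$ determines all inner products among vectors formed from the columns of $Z$ by linear combinations and at most $k$ multiplications by $A$.

**Theorem 3.1.** *Let $A$ and $A'$ be random real symmetric matrices satisfying Assumption 2.1 with the same $\rho$. Consider the statement*
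$$d_{\rm TV}\big(\mathcal M_d(A),\mathcal M_d(A')\big)\to0,\qquad N\to\infty.\tag{3.1}$$

*(i) It holds for every sequence $d=o(N^{1/3})$.*

*(ii) It holds for every sequence $d=O(N^{1/3})$ if and only if $A$ and $A'$ have the same edge statistics.*

Proposition 2.2 and (2.2) now give the following.

**Corollary 3.2.** *Run the Lanczos algorithm on a Wigner matrix from an independent, uniformly random unit vector, and let $k=O(N^{1/3})$. Then $(b_1,a_1,\dots,b_k,a_k)$ can be coupled with the independent variables (2.2), $\beta=1$, so that the two vectors are equal with probability tending to one.*

The spectrum of $A$ may take only finitely many values. By part (i), even the deterministic matrix of semicircle quantiles produces the variables (2.2) for $o(N^{1/3})$ steps. By part (ii), it stops doing so after a number of steps of order $N^{1/3}$.

### 3.2. From the Airy–Green function to Brownian motion

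Let $(\mathfrak a_j)$ be the Airy$_\beta$ process. Let $\zeta_j$ be i.i.d. with law $\chi^2_\beta/\beta$, independent of it. The Airy–Green function of [BGS] (see [BWZ] for general $\beta$) is
$$\mathcal G(w)=\lim_{x\to-\infty}\Big[\sum_{\mathfrak a_j>x}\frac{\zeta_j}{w-\mathfrak a_j}-\frac2\pi\sqrt{-x}\Big].$$
The transition process $\mathcal T(\Theta)$ is the largest root of $\mathcal G(w)=-\Theta$.

Put $s(x,w)=\sinh(x\sqrt w)/\sqrt w$ and $\omega(t)=-(3\pi t/2)^{2/3}$. From the same data we form the kernel
$$\Phi(x,y)=\sum_{j\ge1}\Big[\zeta_j\,s(x,\mathfrak a_j)s(y,\mathfrak a_j)-\int_{j-1}^js(x,\omega(t))s(y,\omega(t))\,dt\Big].\tag{3.2}$$

**Theorem 3.3.** *Let $\beta>0$. The series (3.2) converges in probability, locally uniformly. Almost surely, $I+\Phi$ is positive and invertible on every $L^2[0,x]$. The formula*
$$\frac{x^2}2+\frac2{\sqrt\beta}B(x)=-2\frac d{dx}\log\det(I+\Phi)_{L^2[0,x]}\tag{3.3}$$
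*defines a standard Brownian motion $B$.*

*Almost surely, $\mathcal G$ is the Weyl function of the operator (1.1) built from this $B$. That is, for non-real $w$, the square-integrable solution of $\mathcal Hg=-wg$ satisfies $g'(0)/g(0)=\mathcal G(w)$.*

Thus $B$, $\mathcal G$, and $(\mathfrak a_j,\zeta_j)_{j\ge1}$ each determine the other two. Moreover, for all $\Theta$ simultaneously, $-\mathcal T(\Theta)$ is the lowest eigenvalue of $\mathcal H$ with the boundary condition $g'(0)=-\Theta g(0)$.

### 3.3. Universality of the stochastic Airy operator

**Assumption 3.4.** In (2.1), the points $(x_j^+)$ converge to the Airy$_\beta$ process, and the weights satisfy two conditions.

(i) For each fixed $R$, the conditional law of $(X_j)_{\hat\jmath\le R}$ given $\lambda$ converges in probability to that of independent $\chi^2_\beta/\beta$ variables.

(ii) For all real $c_1,\dots,c_N$,
$$\mathbb E\Big[\big|\textstyle\sum_jc_j(X_j-1)\big|^8\,\Big|\,\lambda\Big]\le C\big(\sum_jc_j^2\big)^4.$$

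Let $\bar a_k,\bar b_k$ be the recurrence coefficients of $\rho$. They tend to $1$ and $0$ exponentially fast, and equal these values for the semicircle law. Define
$$Y_N(x)=n\sum_{k\le nx}\big[2(\bar a_k-a_k)+(\bar b_k-b_k)\big].$$
We identify $e_k$ with $\sqrt n\,\mathbf 1_{[(k-1)/n,k/n)}\in L^2(\mathbb R_+)$, and extend resolvents by zero on the orthogonal complement.

**Theorem 3.5.** *Under Assumptions 2.1 and 3.4, for non-real $w$, jointly in distribution,*
$$Y_N(x)\to\frac{x^2}2+\frac2{\sqrt\beta}B(x),\qquad\big(n^2(2-J)+w\big)^{-1}\to(\mathcal H+w)^{-1}.$$
*The first convergence is locally uniform and the second is in operator norm. Here $\mathcal H$ is built from the same $B$ and has the Dirichlet boundary condition.*

**Corollary 3.6.** *The conclusion of Theorem 3.5 holds for:*

*(a) the Householder tridiagonalization of a Wigner matrix;*

*(b) the Lanczos tridiagonalization of a Wigner matrix from an independent vector whose coordinates are i.i.d., with a fixed law of mean $0$, variance $1$, and finite sixteenth moment;*

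*(c) every regular $\beta$-ensemble, $\beta>0$, with independent $\chi^2_\beta/\beta$ weights.*

The matrix in (c) is the tridiagonal model of [KRV].

## 4. Confidence intervals under non-Gaussian noise

Let $A$ be a Wigner matrix. Let $U$ be an independent, uniformly random $N\times r$ matrix with orthonormal columns. For $\theta\in[0,\infty)^r$, let $F_\theta$ be the joint distribution function of the $r$ largest eigenvalues of $A+U\operatorname{diag}(\theta)U^{\mathsf T}$. Let $F^{\rm GOE}_\theta$ be the same function for Gaussian noise.

**Theorem 4.1.** *As $N\to\infty$,*
$$\sup_{\theta\in[0,\infty)^r}\ \sup_{t\in\mathbb R^r}\big|F_\theta(t)-F_\theta^{\rm GOE}(t)\big|\to0.$$

The supremum includes tied signals, several critical signals, and all intermediate scales. For $r=1$, the bootstrap of [BGS, Section 3.3] inverts the quantiles of $F_\theta^{\rm GOE}$. Its coverage under Wigner noise therefore tends to the nominal level, uniformly in $\theta$.

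## 5. Extensions

Theorem 3.1 needs a random starting vector. For discrete entries and $v=e_1$ the coefficients are discrete, so convergence in total variation is impossible. We expect Corollary 3.6 to hold for every deterministic starting vector, but have not proved this.

We make no claim about depths much larger than $N^{1/3}$. We have also not verified Assumption 2.1 for non-Gaussian sample covariance matrices or canonical correlations. Rigidity with a loss of $N^\varepsilon$ is not enough by itself. Section 9.1 shows how to remove that loss for Wigner matrices.

## 6. Conclusion

The Airy–Green function and the stochastic Airy operator encode the same randomness, and (3.3) translates between them. For rigid ensembles with generic spectral weights, the Airy limit of the eigenvalues forces white noise into the tridiagonal form. For Wigner matrices with a uniformly random starting vector, the corner of that form agrees with the Gaussian one in total variation.

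## 7. Appendix A: Total variation estimates

Constants may depend on $\rho$ and $r$. Other dependence is indicated. We call a deterministic $\lambda\in\mathbb R^N$, not necessarily ordered, *$\Xi$-rigid* if $|\lambda_j-\gamma_j|\le\Xi n^{-2}\hat\jmath^{-1/4}$ for all $j$.

### 7.1. Sampling polynomials at the eigenvalues

We work on an interval slightly smaller than $[-2,2]$, so that every cell below contains many eigenvalues. Let $1\le L\le d$, $\tau=2-L^2/d^2$, and $I=[-\tau,\tau]$. Divide $I$ into the cells
$$I_m=\{\tau\cos\phi:\ \pi(m-1)/d\le\phi\le\pi m/d\},\qquad1\le m\le d.$$
Put $\hat m=\min(m,d+1-m)$ and $\rho_m=\int_{I_m}\rho$. Uniformly in $L$ and $d$,
$$|I_m|\asymp\frac{\hat m}{d^2},\qquad\rho\asymp\frac{\hat m+L}d\ \text{ on }I_m,\qquad\rho_m\asymp\frac{\hat m(\hat m+L)}{d^3}.\tag{7.1}$$
For $t\ge1$ define
$$[f]_{m,t}^2=\sup\big\{f(x)^2+|I_m|^2f'(x)^2:\ x\in\mathbb R,\ \operatorname{dist}(x,I_m)\le t|I_m|\big\}.$$

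**Lemma 7.1.** *There is $C_t$, independent of $L$ and $d$, such that every real polynomial $f$ of degree at most $d$ satisfies*
$$\sum_m\rho_m[f]^2_{m,t}\le C_t\int_If^2\rho.$$

*Proof.* Put $F(\phi)=f(\tau\cos\phi)$, $\phi_m=\pi(m-\frac12)/d$, and
$$E_m=d\int_{|\phi-\phi_m|\le\pi/(2d)}F(\phi)^2\,d\phi.$$
Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$. Then $F=F*V$ on the circle, where $V(\phi)=\frac1{2\pi}\sum_l\chi(l/d)e^{il\phi}$. For $|\operatorname{Im}\phi|\le s/d$, Poisson summation gives
$$|V(\phi)|\le C_s\,d\,\big(1+d\operatorname{dist}(\operatorname{Re}\phi,2\pi\mathbb Z)\big)^{-4}.$$

If $\operatorname{Re}\phi\in[0,\pi]$, then
$$|\cos\phi-\cos\phi_m|=2\Big|\sin\frac{\phi+\phi_m}2\sin\frac{\phi-\phi_m}2\Big|\ge c\,\frac{\hat m}d\,|\phi-\phi_m|.$$
Hence every complex $x$ within distance $(t+1)|I_m|$ of $I_m$ equals $\tau\cos\phi$ for some $\phi$ with $|\phi-\phi_m|\le Ct/d$. Cauchy's estimate for $f'$ and the Cauchy–Schwarz inequality for $F*V$ yield
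$$[f]^2_{m,t}\le C_t\sum_{m'}(1+|m-m'|)^{-4}E_{m'}.$$
By (7.1), $\rho_m\le C(1+|m-m'|)^2\rho_{m'}$. Therefore $\sum_m\rho_m[f]_{m,t}^2\le C_t\Sigma$, where $\Sigma=\sum_m\rho_mE_m$.

For $m\ne1,d$ we have $\rho_mE_m\asymp\int_{I_m}f^2\rho$. For $m=1$, splitting the integral at $\phi=\varepsilon/d$ gives
$$\rho_1E_1\le\varepsilon\rho_1[f]_{1,1}^2+C\varepsilon^{-1}\int_{I_1}f^2\rho,$$
and $m=d$ is symmetric. So $\Sigma\le C\varepsilon\Sigma+C\varepsilon^{-1}\int_If^2\rho$. Taking $\varepsilon$ small finishes the proof. ∎

**Lemma 7.2.** *Given $K$ and $\Xi$, there is $L_0$ with the following property. Let $L_0\le L\le d\le Kn$, and let $\lambda$ be $\Xi$-rigid. Let $S$ be the set of even $j$ with $\gamma_j\in I$, or the set of odd such $j$. Then for $\deg f\le d$,*
$$N\sum_m\rho_m[f]_{m,t}^2\le4C_t\sum_{j\in S}f(\lambda_j)^2.\tag{7.2}$$
*Moreover, the numbers $\ell_j=\sup_{f\ne0}f(\lambda_j)^2\big/\sum_{i\in S}f(\lambda_i)^2$ satisfy*
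$$\sum_{j\in S}\ell_j^2\le CK^3\,\frac{\log(2L)}L.\tag{7.3}$$

*Proof.* By (7.1), $N\rho_m\ge cL/K^3$. If $\gamma_j\in I_m$, then $\hat\jmath\ge c(L/K)^3$ and $|\lambda_j-\gamma_j|\le\Xi K^2d^{-2}\hat\jmath^{-1/4}$. Given $\varepsilon\in(0,1)$, we can thus choose $L_0$ so that
$$N\rho_m\ge1/\varepsilon,\qquad|\lambda_j-\gamma_j|\le\varepsilon|I_m|\quad\text{when }\gamma_j\in I_m.$$

Every subinterval $I'\subset I$ contains $\frac N2\int_{I'}\rho+O(1)$ of the points $\gamma_j$, $j\in S$. Integration by parts gives
$$\Big|\sum_{j\in S,\ \gamma_j\in I_m}f(\gamma_j)^2-\frac N2\int_{I_m}f^2\rho\Big|\le C[f]_{m,1}^2\le C\varepsilon N\rho_m[f]_{m,1}^2.$$
Replacing $f(\gamma_j)$ by $f(\lambda_j)$ costs another $C\varepsilon N\rho_m[f]^2_{m,1}$. We sum over $m$ and apply Lemma 7.1 with $t=1$. For small $\varepsilon$ this gives
$$\sum_{j\in S}f(\lambda_j)^2\ge\frac N4\int_If^2\rho,$$
and (7.2) follows.

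By (7.2) with $t=1$, $\ell_j\le C/(N\rho_m)$ when $\gamma_j\in I_m$. Hence
$$\sum_{j\in S}\ell_j^2\le C\sum_m\frac1{N\rho_m}\le CK^3\sum_{m\ge1}\frac1{m(m+L)},$$
which is (7.3). ∎

### 7.2. Translating a vector of quadratic forms

Let $\mathcal V_0\subset\mathbb R^S$ be a subspace, and put $\ell_j=\sup\{f_j^2:f\in\mathcal V_0,\ |f|=1\}$. Let $\mathcal V$ consist of the families $y=(y_j)_{j\in S}$ of symmetric $r\times r$ matrices whose entries, as functions of $j$, lie in $\mathcal V_0$. We use the norm $\|y\|^2=\sum_j\operatorname{tr}y_j^2$.

Let $\xi_j\in\mathbb R^r$ be independent standard Gaussian vectors. Define the random element $T\in\mathcal V$ by
$$\langle T,y\rangle=\sum_{j\in S}\xi_j^{\mathsf T}y_j\xi_j.$$

**Lemma 7.3.** *For every $v\in\mathcal V$, $\ d_{\rm TV}(T,T+v)\le C\|v\|+C\sum_j\ell_j^2$. The constant depends only on $r$.*

*Proof.* The derivative of $\xi\mapsto T$ is $\Gamma^*$, where $\Gamma:\mathcal V\to(\mathbb R^r)^S$ is given by $\Gamma y=(2y_j\xi_j)_j$.

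The operator $\Gamma^*\Gamma-4I$ is a sum over $j$ of independent centered operators. The $j$th has rank at most $r^2$ and norm at most $4\ell_j(1+|\xi_j|^2)$. So $\mathbb E\|\Gamma^*\Gamma-4I\|_{\rm HS}^2\le C\sum_j\ell_j^2$. The least singular value $\sigma$ of $\Gamma$ therefore satisfies
$$\mathbb P(\sigma<1)\le C\sum_j\ell_j^2.\tag{7.4}$$
Also, $\sigma$ is a $2$-Lipschitz function of $\xi$.

Let $\chi=\min(1,(2\sigma-1)_+)$. Where $\sigma>0$, set
$$y=(\Gamma^*\Gamma)^{-1}v,\qquad u=\Gamma y.$$
Consider the vector field $W=\chi u$, extended by zero. It satisfies $\Gamma^*W=\chi v$.

On the support of $\chi$ we have $\|y\|\le4\|v\|$ and $|u|\le2\|v\|$. Let $\Pi$ be the projection onto the range of $\Gamma$. For the derivative $\partial$ in any coordinate of $\xi$,
$$\partial u=(I-\Pi)(\partial\Gamma)y-\Gamma(\Gamma^*\Gamma)^{-1}(\partial\Gamma)^*u.$$
Summing over all coordinates,
$$\sum|(\partial\Gamma)y|^2=4\|y\|^2,\qquad\sum\|(\partial\Gamma)^*u\|^2\le4r|u|^2.$$
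Thus $|W|+\|\nabla W\|_{\rm HS}\le C\|v\|$ almost everywhere.

The Gaussian divergence $\delta W=\xi\cdot W-\operatorname{div}W$ obeys $\mathbb E(\delta W)^2\le\mathbb E|W|^2+\mathbb E\|\nabla W\|^2_{\rm HS}$. For a smooth compactly supported $g$ with $|g|\le1$, integration by parts gives
$$\Big|\frac d{ds}\mathbb E\,\chi\,g(T+sv)\Big|=\big|\mathbb E\,g(T+sv)\,\delta W\big|\le C\|v\|.$$
Integrate over $s\in[0,1]$ and remove $\chi$ using (7.4). ∎

### 7.3. Proof of Theorem 3.1

Write $\mathcal M_d(\lambda)$ for the transcript of $\operatorname{diag}(\lambda)$. Since $Z$ is rotation invariant, it has the conditional law of $\mathcal M_d(A)$ given the spectrum. Define
$$D(\lambda,\lambda')^2=n^4\sum_j\hat\jmath^{-2/3}(\lambda_j-\lambda_j')^2.$$

**Proposition 7.4.** *Given $K,\Xi,\varepsilon>0$, there are $L$ and $C_*$ such that, for $L\le d\le Kn$ and all $\Xi$-rigid $\lambda,\lambda'$,*
$$d_{\rm TV}\big(\mathcal M_d(\lambda),\mathcal M_d(\lambda')\big)\le C_*\frac dn\,D(\lambda,\lambda')+\varepsilon.$$

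*Proof.* We pass from $\lambda$ to $\lambda'$ by changing first the odd coordinates and then the even ones. The intermediate vector is $\Xi$-rigid, and the two steps are symmetric. So assume that $\lambda_j=\lambda_j'$ for even $j$.

Let $\xi_j^{\mathsf T}$ be the rows of $Z$. The transcript is equivalent to the linear functional
$$y\mapsto\sum_{j=1}^N\xi_j^{\mathsf T}y(\lambda_j)\xi_j$$
on polynomials $y$ of degree at most $d$ with symmetric matrix coefficients.

Take $L\ge L_0$, and let $S$ be the even set of Lemma 7.2. By (7.2), evaluation at $(\lambda_j)_{j\in S}$ identifies these polynomials with a space $\mathcal V$ as in Section 7.2. Condition on $\xi_j$ for $j\notin S$. The two transcripts are then translates of $T$. They differ by the vector $v$ given by
$$\langle v,y\rangle=\sum_{j\text{ odd}}\xi_j^{\mathsf T}\big(y(\lambda_j')-y(\lambda_j)\big)\xi_j.$$

Let $I_{m(j)}$ be a cell nearest to $\gamma_j$. With constants depending on $K,\Xi,L$, the following hold.

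- Both $\lambda_j$ and $\lambda_j'$ lie within $(\Xi K^2+L^2)d^{-2}\le t|I_{m(j)}|$ of that cell, for a constant $t$.
- At most $CN\rho_m$ indices $j$ have $m(j)=m$.
- By (7.1), $|I_{m(j)}|\ge cd^{-1}\sqrt{2-|\gamma_j|}\ge c\,\hat\jmath^{1/3}/(dn)$.

Use the mean value theorem, the Cauchy–Schwarz inequality, and (7.2) for each entry of $y$:
$$\langle v,y\rangle^2\le\sum_{j\text{ odd}}|\xi_j|^4\frac{(\lambda_j-\lambda_j')^2}{|I_{m(j)}|^2}\cdot\sum_j\sum_{a,b}[y_{ab}]_{m(j),t}^2\le Cd^2n^2\sum_{j\text{ odd}}|\xi_j|^4\frac{(\lambda_j-\lambda_j')^2}{\hat\jmath^{2/3}}\,\|y\|^2.$$
Hence $\mathbb E\|v\|\le C(d/n)D(\lambda,\lambda')$. Apply Lemma 7.3 conditionally. By (7.3), its second term is below $\varepsilon/2$ if $L$ is large. ∎

*Proof of Theorem 3.1.* For $\Xi$-rigid vectors, the indices with $\hat\jmath>R$ contribute at most $C\Xi^2R^{-1/6}$ to $D^2$. In particular $D\le C\Xi$.

For (i), we may enlarge $d$ so that $d\to\infty$ and still $d=o(n)$. Proposition 7.4, convexity of total variation, and tightness of $\Xi_N$ give (3.1).

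Suppose next that the edge statistics agree. Every subsequence has a further subsequence along which the edge coordinates of both ensembles converge to a common law. Along it, couple the spectra so that their edge coordinates differ by $o(1)$ in probability. The tail bound above gives $D\to0$ in probability. Proposition 7.4 then yields (3.1) for $d=\lfloor Kn\rfloor$ and every $K$.

Conversely, suppose that (3.1) holds for all $d=O(n)$. Take a subsequence along which the edge coordinates of both ensembles converge in law. We must show that the two limits agree. For either limit, let $\nu^\pm$ be the measures with atoms at the points $x_j^\pm$ and independent $\chi_1^2$ masses.

For an even $g\in C_c^\infty(\mathbb R)$, define a polynomial of degree $O(n)$ by
$$Q_g(2\cos\phi)=\frac1n\sum_lg(l/n)e^{il\phi}.$$
Locally uniformly, $Q_g(2+w/n^2)\to\hat g(w)=\int g(u)\cosh(u\sqrt w)\,du$. Poisson summation gives $|Q_g(\lambda_j)|\le C_{g,\Xi}\,j^{-4/3}$ for $\Xi$-rigid $\lambda$.

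The $(1,1)$ entries of $Z^{\mathsf T}Q_g(\pm A)Z$ are functions of the transcript. By these bounds, they converge jointly in law to $\int\hat g\,d\nu^\pm$. So these integrals have the same joint laws for $A$ and $A'$.

Let $g$ run through smooth truncations of the centered Gaussian density of variance $2t$. Then $\hat g(w)\to e^{tw}$, with a common bound $C(1+|w|)^{-2}$ on each left half-line. This bound is almost surely $\nu^\pm$-integrable by rigidity. Hence the Laplace transforms of $\nu^\pm$, and so the pair $(\nu^+,\nu^-)$, have the same law for both ensembles.

Finally, for compactly supported $f^\pm\ge0$,
$$\mathbb E\exp\Big(-\sum_\pm\int f^\pm d\nu^\pm\Big)=\mathbb E\prod_{\pm,j}\big(1+2f^\pm(x_j^\pm)\big)^{-1/2}.$$
This determines the Laplace functional, and hence the law, of the limiting edge coordinates. ∎

## 8. Appendix B: The inverse spectral problem

Assumptions 2.1 and 3.4 are in force throughout this appendix. We pass to a subsequence and a Skorokhod coupling in which $\Xi_N$, all edge coordinates, and their weights converge almost surely. The limits at the upper edge are $(\mathfrak a_j,\zeta_j)$. The limiting weights at the lower edge are positive. It suffices to argue along such subsequences, since the limits in Theorem 3.5 will depend only on $(\mathfrak a_j,\zeta_j)$.

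### 8.1. Convergence of the Gram matrix

Let $p_k$ be the orthonormal polynomials of $\rho$. We use Szegő's asymptotics for analytic weights; see [Sz, Chapters 11–12] and [DS].

Write $1/h(z+z^{-1})=u(z)u(z^{-1})$, with $u$ analytic and zero-free near the closed unit disc and positive on $[-1,1]$. Uniformly in an annulus around the unit circle,
$$p_k(z+z^{-1})=\frac{z^{k+1}u(z^{-1})-z^{-k-1}u(z)}{z-z^{-1}}+O(e^{-ck}),$$
and $|\bar a_k-1|+|\bar b_k|=O(e^{-ck})$.

For $x=2\cos\phi$ with $0<\phi\le\pi-c$, it follows that
$$|p_k(x)|\le\frac C\phi,\qquad|p_{k+1}(x)-p_k(x)|\le C,\qquad|p_k'(x)|\le\frac{C(k+\phi^{-1})}{\phi^2}.\tag{8.1}$$
Also, uniformly for $k\le Kn$ and bounded $w$,
$$n^{-1}p_k\big(\pm(2+w/n^2)\big)=(\pm1)^kh(\pm2)^{-1/2}s(k/n,w)+o(1).\tag{8.2}$$

Put $F_{kl}=\int p_kp_l\,d\mu-\delta_{kl}$ for $k,l\ge0$.

**Lemma 8.1.** *The series (3.2) converges locally uniformly in probability. There is a continuous random kernel $\Phi^-$ such that, for each $K$,*
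$$\max_{k,l\le Kn}\Big|nF_{kl}-\Phi\Big(\frac kn,\frac ln\Big)-(-1)^{k+l}\Phi^-\Big(\frac kn,\frac ln\Big)\Big|\to0\quad\text{in probability}.\tag{8.3}$$

*Proof.* By orthonormality,
$$nF_{kl}=\frac nN\sum_{j=1}^N\Big[X_j(p_kp_l)(\lambda_j)-\int_{j-1}^j(p_kp_l)(\gamma(t))\,dt\Big].\tag{8.4}$$
We have $n^2(\gamma(t)-2)\to\omega(t)$ and $n^3=h(2)N$. So (8.2) shows that, for fixed $j$, the $j$th term converges uniformly to the $j$th term of (3.2).

We now bound the sum over $R<j\le R'$, for any $R'\le\lceil N/2\rceil$. We work conditionally on $\lambda$, on the event $\Xi_N\le\Xi$. For $R$ large in terms of $\Xi$, all points between $\lambda_j$ and $\gamma(t)$, $t\in[j-1,j]$, have angle $\phi\asymp j^{1/3}/n$. Constants may now depend on $K$ and $\Xi$.

First replace $X_j$ by $1$. By (8.1), $|(p_kp_l)'|\le Cn^4/j$ at these points, while $|\lambda_j-\gamma(t)|\le Cn^{-2}j^{-1/4}$. The $j$th term is thus $O(j^{-5/4})$.

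It remains to bound the part containing $X_j-1$. For a block of indices contained in $[M^3,2M^3)$, let
$$S_{kl}=\frac nN\sum_{j\in\text{block}}(X_j-1)(p_kp_l)(\lambda_j).$$
The coefficients are $O(M^{-2})$, so Assumption 3.4(ii) gives $\|S_{kl}\|_{L^8}\le CM^{-1/2}$. By (8.1), a first difference in $k$ or in $l$ improves this bound by a factor $CM/n$. The mixed second difference improves it by $C(M/n)^2$.

Cover $[0,Kn]^2$ by $O(M^2)$ squares of side $\lceil n/M\rceil$. On each square, summing differences from a corner shows that $\max|S_{kl}|$ has $L^8$ norm at most $CM^{-1/2}$. Therefore
$$\Big\|\max_{k,l\le Kn}|S_{kl}|\Big\|_{L^8}\le CM^{2/8-1/2}=CM^{-1/4}.$$

Summing over dyadic blocks, the conditional expectation of the maximal tail is $O(R^{-1/12})$, uniformly in $N$ and $R'$. Letting $N\to\infty$ with $R,R'$ fixed shows that (3.2) is Cauchy in probability. The same bound gives convergence of the first half of (8.4).

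The second half is handled by reflection. It produces the sign $(-1)^{k+l}$ and a kernel $\Phi^-$. ∎

We pass to a further subsequence along which (8.3) holds almost surely for all $K$. We will often use the following elementary fact:
$$\frac1n\sum_{l<k}(-1)^lg(l/n)\to0,\tag{8.5}$$
uniformly over $k\le Kn$ and over $g$ in a bounded equicontinuous family.

**Lemma 8.2.** *Almost surely, $I+\Phi$ and $I+\Phi^-$ are bounded below by a positive constant on $L^2[0,K]$.*

*Proof.* For continuous real $g$, put $v_l=g(l/n)$ for $l<Kn$. Then
$$\frac1nv^{\mathsf T}(I+F)v=\frac1n\int\Big(\sum_lv_lp_l\Big)^2d\mu.$$
Keep only the first $R$ atoms on the right, and let $N\to\infty$. By (8.2), (8.3), and (8.5),
$$\langle g,(I+\Phi)g\rangle\ge\sum_{j\le R}\zeta_j\tilde g(\mathfrak a_j)^2,\qquad\tilde g(w)=\int_0^Kg(x)s(x,w)\,dx.$$
This extends to $g\in L^2[0,K]$.

If $(I+\Phi)g=0$, then $\tilde g$ vanishes at every $\mathfrak a_j$. By rigidity, $\mathfrak a_j-\omega(j)\to0$. So there are at least $cT$ distinct zeros in $[-T,0]$ for large $T$. But $|\tilde g(w)|\le Ce^{K\sqrt{|w|}}$, so Jensen's formula forces $\tilde g\equiv0$. Uniqueness of the sine transform gives $g=0$.

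Since $\Phi$ is compact, the lower bound follows. For $\Phi^-$, use $v_l=(-1)^lg(l/n)$ and the atoms at the lower edge. ∎

### 8.2. Convergence of the recurrence coefficients

By Lemma 8.2, the Gelfand–Levitan equation
$$\kappa(x,y)+\int_0^x\Phi(y,t)\kappa(x,t)\,dt=\Phi(x,y)\tag{8.6}$$
has a unique solution, which is jointly continuous. Let $\kappa^-$ solve the same equation for $\Phi^-$. The classical formula for the derivative of a Fredholm determinant in an endpoint reads
$$\kappa(x,x)=\frac d{dx}\log\det(I+\Phi)_{L^2[0,x]}.\tag{8.7}$$

**Proposition 8.3.** *Locally uniformly in $x\ge0$ and $w\in\mathbb C$,*
$$Y_N(x)\to-2\kappa(x,x),\qquad\frac{\sqrt{h(2)}}nP_{\lfloor nx\rfloor}(2+w/n^2)\to\varphi(x,w),$$
*where $\varphi(x,w)=s(x,w)-\int_0^x\kappa(x,y)s(y,w)\,dy$.*

*Proof.* Let $F^{(k)}=(F_{ll'})_{l,l'<k}$. We claim that $I+F^{(k)}$ has a bounded inverse, uniformly for $k\le Kn$ and large $N$.

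By (8.3), $F^{(k)}=F^++F^-+o(1)$ in operator norm, where $F^+$ and $F^-$ come from the two kernels. By (8.5), $F^+F^-=o(1)$. Hence
$$I+F^{(k)}=(I+F^+)(I+F^-)+o(1),$$
and Lemma 8.2 proves the claim on $\ell^2$. It also holds on $\ell^\infty$, because the entries of $F$ are $O(1/n)$ and
$$(I+F)^{-1}=I-F+F(I+F)^{-1}F.$$
In particular, the polynomials $P_k$ exist in this range.

Let $c=c^{(k)}$ solve $(I+F^{(k)})c=(F_{lk})_{l<k}$. Then, uniformly,
$$nc_l=\kappa(k/n,l/n)+(-1)^{k+l}\kappa^-(k/n,l/n)+o(1).\tag{8.8}$$
Indeed, by (8.3), (8.5), and (8.6), the proposed vector solves the system with a uniform error $o(1/n)$.

The polynomial $q_k=p_k-\sum_{l<k}c_lp_l$ is $\mu$-orthogonal to all lower degrees, and $\bar a_1\cdots\bar a_k\,q_k$ is monic. Computing its norm and its second coefficient gives two exact identities:
$$\mu(\mathbb R)\prod_{i\le k}\frac{a_i^2}{\bar a_i^2}=\|q_k\|_\mu^2=1+F_{kk}-\sum_{l<k}F_{kl}c_l,\qquad\sum_{i\le k}(b_i-\bar b_i)=\bar a_kc_{k-1}.$$

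All our kernels vanish at the origin. Hence $\mu(\mathbb R)=1+F_{00}=1+o(1/n)$, and the factor $\bar a_k$ may be replaced by $1$. With $x=k/n$, equations (8.6) and (8.8) give
$$2n\sum_{i\le k}\log\frac{a_i}{\bar a_i}=\kappa(x,x)+\kappa^-(x,x)+o(1),$$
$$n\sum_{i\le k}(b_i-\bar b_i)=\kappa(x,x)-\kappa^-(x,x)+o(1).$$

Taking increments in the first relation shows that $\max_{i\le Kn}n|a_i-\bar a_i|\to0$. Since $\sum_i|\bar a_i-1|<\infty$, we may then replace $\log(a_i/\bar a_i)$ by $a_i-\bar a_i$. Adding the two relations cancels $\kappa^-$ and gives the limit of $Y_N$.

Finally, $P_k=(1+o(1))q_k$. Its limit follows from (8.2), (8.5), and (8.8). ∎

### 8.3. Identification of the limit

**Lemma 8.4.** *If $h\equiv1$ and $z=2+w/n^2$ with $w$ non-real, then*
$$n\big(\langle e_1,(z-J)^{-1}e_1\rangle-1\big)\to\mathcal G(w)\quad\text{in probability}.$$

This is a version of the convergence theorem of [BGS]. We include the short proof under our assumptions.

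*Proof.* The Stieltjes transform $m(z)=\int\rho(x)(z-x)^{-1}dx$ of the semicircle law satisfies $n(m(z)-1)\to-\sqrt w$. Further,
$$n\Big(\int\frac{\mu(dx)}{z-x}-m(z)\Big)=\sum_{j=1}^N\Big[\frac{X_j}{w-x_j^+}-\int_{j-1}^j\frac{dt}{w-n^2(\gamma(t)-2)}\Big].$$
On $\Xi_N\le\Xi$ we have $|x_j^+|\asymp j^{2/3}$ for large $j$. With $X_j$ replaced by $1$, the $j$th term is $O(j^{-4/3})$. The remaining part of the tail over $j>R$ has conditional second moment $O(R^{-1/3})$.

So we may pass to the limit term by term. Now use $\mu(\mathbb R)=1+o(1/n)$, $\mathfrak a_R-\omega(R)\to0$, and
$$\int_0^R\frac{dt}{w-\omega(t)}=\frac2\pi\sqrt{|\omega(R)|}-\sqrt w+o(1),\qquad R\to\infty.\qquad∎$$

*Proof of Theorem 3.3.* Apply the preceding results to the Gaussian $\beta$-ensemble with independent $\chi_\beta^2/\beta$ weights. Lemmas 8.1 and 8.2 give the statements about $\Phi$.

By (2.2), the summands $2(1-a_k)-b_k$ are independent. For $k=O(n)$ they have mean $(k+O(1))/N$, variance $(4+o(1))/(\beta N)$, and fourth central moment $O(N^{-2})$. Donsker's theorem shows that $Y_N$ converges in law to $x^2/2$ plus $2/\sqrt\beta$ times a standard Brownian motion. By Proposition 8.3 and (8.7), the process $B$ in (3.3) is therefore a standard Brownian motion. Write $Y$ for either side of (3.3).

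Next we pass to the limit in the eigenvalue equation. Put $a_0=1$ and $z=2+w/n^2$. Let $(g_k)_{k\ge0}$ solve
$$a_{k-1}g_{k-1}+b_kg_k+a_kg_{k+1}=zg_k,\qquad k\ge1.$$
Set
$$Q_k=n\sum_{i=1}^k(z-b_i-a_i-a_{i-1}),\qquad E_k=na_k(g_{k+1}-g_k)-Q_kg_k.$$
The recurrence is equivalent to
$$g_{k+1}-g_k=\frac{E_k+Q_kg_k}{na_k},\qquad E_{k+1}-E_k=-Q_k(g_{k+1}-g_k).$$

Locally uniformly, $a_{\lfloor nx\rfloor}\to1$ and $Q_{\lfloor nx\rfloor}\to Q(x)=wx+Y(x)$. So this is an Euler scheme for the linear system with continuous coefficients
$$g'=E+Qg,\qquad E'=-Q(E+Qg).$$
This system is the definition of $\mathcal Hg=-wg$ through quasi-derivatives. If $g_0$ and $n(g_1-g_0)$ converge, then $g_{\lfloor nx\rfloor}$ converges locally uniformly to the solution with those values of $g(0)$ and $g'(0)$.

We apply this twice. First take $g_0=0$ and $g_k=P_{k-1}(z)/n$. This shows that $\varphi(\cdot,w)$ is the solution with initial data $(0,1)$.

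Then take $w$ non-real, $g_0=1$, and $g_k=\langle e_k,(z-J)^{-1}e_1\rangle$. By Lemma 8.4, the limit has initial data $(1,\mathcal G(w))$. It is square integrable by Fatou's lemma, because
$$\frac1n\sum_{k\ge1}|g_k|^2=\frac{n|\operatorname{Im}g_1|}{|\operatorname{Im}w|}\to\frac{|\operatorname{Im}\mathcal G(w)|}{|\operatorname{Im}w|}.$$

Almost surely, $\mathcal H$ is in the limit point case at infinity and has discrete spectrum [Mi]. Hence $\mathcal G$ agrees with its Weyl function on a countable dense set of $w$, and therefore everywhere. ∎

*Proof of Theorem 3.5.* The convergence of $Y_N$ follows from Proposition 8.3 and Theorem 3.3.

The poles and residues of the Weyl function give the Dirichlet spectral data. Thus $\mathcal H$ has eigenvalues $-\mathfrak a_j$ and normalized eigenfunctions $\sqrt{\zeta_j}\,\varphi(\cdot,\mathfrak a_j)$.

For fixed $j$ and large $N$, the unit eigenvector of $J$ with eigenvalue $\lambda_j$ has coordinates
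$$\Big(\frac{X_j}{N\mu(\mathbb R)}\Big)^{1/2}P_{k-1}(\lambda_j),\qquad k\ge1.$$
By Proposition 8.3, the corresponding step function converges locally uniformly to $\sqrt{\zeta_j}\,\varphi(\cdot,\mathfrak a_j)$. All these functions have norm one, so the convergence holds in $L^2(\mathbb R_+)$.

Hence the first $R$ terms in the spectral expansion of the resolvent converge in norm. For large $R$, the remaining part has norm at most $|w-x_{R+1}^+|^{-1}$. Let $N\to\infty$ and then $R\to\infty$. ∎

## 9. Appendix C: Applications of the general theorems to the models

### 9.1. Proof of Proposition 2.2

Let $m_N$ and $m$ be the Stieltjes transforms of the empirical eigenvalue distribution and of $\rho$. We use four published results.

**(F1)** [BMP, Proposition 3.5]; see also [BGS, Section 8.4]. For a regular $\beta$-ensemble and each $q$,
$$\mathbb E|m_N(z)-m(z)|^q\le C_q(N\operatorname{Im}z)^{-q}$$
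in the upper half of a fixed complex neighborhood of $[-2,2]$.

**(F2)** Each edge of a regular $\beta$-ensemble has the Airy$_\beta$ limit [RRV, BFG]. The extreme eigenvalues of a Wigner matrix, jointly at both edges, have the same asymptotic laws as those of the GOE [KY, Theorem 1.6].

**(F3)** [EYY, Theorems 2.1 and 2.2]. For a Wigner matrix and any $\delta>0$, outside an event of superpolynomially small probability, all $j$ satisfy
$$|\lambda_j-\gamma_j|\le N^\delta n^{-2}\hat\jmath^{-1/3},\qquad\|\psi_j\|_\infty\le N^{\delta-1/2}.$$

**(F4)** [EYY, Theorem 6.3]. Let $\varepsilon$ be small and $\eta=N^{-2/3-\varepsilon}$. Let $W$ be an interval contained in the $N^{-2/3+\varepsilon}$-neighborhood of $2$. For $G$ with four bounded derivatives, the expectations of
$$G\Big(N\int_W|\operatorname{Im}m_N(x+i\eta)|\,dx\Big)$$
for a Wigner matrix and for the GOE differ by $O(N^{-1/6+C\varepsilon})$. The constant depends on $G$ only through those derivative bounds.

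The normalization in [EYY, KY] differs from ours by a factor $1+O(1/N)$, which is harmless.

Only Assumption 2.1 remains to be proved. By symmetry we treat the upper half of the spectrum. For a small constant $c$, let $\mathcal N_j$ be the number of eigenvalues in
$$W_j=[\gamma_j,\ 2+\min(2-\gamma_j,c)].$$
It suffices to show that
$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb P\big(|\mathcal N_j-j|>2j^{1/12}\text{ for some }R\le j\le2N/3\big)=0.\tag{9.1}$$

Indeed, by (F2), no eigenvalue lies above $W_R$ with probability close to one when $R$ is large. Then $\mathcal N_j$ counts all eigenvalues above $\gamma_j$, and (9.1) gives
$$|\lambda_j-\gamma_j|\le Cn^{-2}j^{1/12-1/3}=Cn^{-2}j^{-1/4},\qquad2R\le j\le\lceil N/2\rceil.$$
The first $2R$ eigenvalues lie between $\lambda_{2R}$ and $\lambda_1$.

*Regular $\beta$-ensembles.* Call $f\in C^2$ a bump if it is supported in an interval of small length $s$ near $[-2,2]$ and satisfies $|f''|\le Cs^{-2}$. Its almost analytic extension can be chosen with support in a box of size $O(s)$ and with $|\bar\partial\tilde f(x+iy)|\le C|y|s^{-2}$. The Helffer–Sjöstrand formula and (F1) give
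$$\Big\|\sum_if(\lambda_i)-N\int f\rho\Big\|_{L^q}\le C_q.$$

The indicator of $W_j$ has a smooth majorant and a smooth minorant with transitions of width $\gamma_j-\gamma_{j+1}\asymp|W_j|/j$. By a dyadic partition of unity, each is a sum of $O(\log j)$ bumps. Hence $\|\mathcal N_j-j\|_{L^q}\le C_q\log j$ for large $j$. With $q=36$ we obtain
$$\mathbb P\big(|\mathcal N_j-j|>j^{1/12}\big)\le Cj^{-2},\tag{9.2}$$
which implies (9.1).

*Wigner matrices.* Fix a small $\varepsilon$. The range $j>N^\varepsilon$ is covered by (F3). For $j\le N^\varepsilon+1$, let
$$\tilde{\mathcal N}_j=\frac N\pi\int_{W_j}|\operatorname{Im}m_N(x+i\eta)|\,dx.$$

Measure lengths in units of $N^{-2/3}$. In these units $\eta=N^{-\varepsilon}$, the interval $W_j$ has length $O(N^{2\varepsilon/3})$, and the endpoints of $W_{j\pm1}$ are at least $cN^{-\varepsilon/3}$ away from those of $W_j$. On the event in (F3), at most
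$$Cs\,(s+N^{2\varepsilon/3})^{1/2}+N^{C\delta}$$
eigenvalues lie within distance $s$ of an endpoint.

Summing the tails of the Poisson kernel over dyadic $s\ge cN^{-\varepsilon/3}$ gives a total error $O(N^{-2\varepsilon/3+C\delta})$. Thus, for small $\delta$,
$$\mathcal N_{j-1}-1\le\tilde{\mathcal N}_j\le\mathcal N_{j+1}+1.$$

Now apply (F4) to translates of a fixed smooth step function, and use (9.2) for the GOE. For large $j\le N^\varepsilon$ this gives
$$\mathbb P\big(|\mathcal N_j-j|>2j^{1/12}\big)\le Cj^{-2}+CN^{-1/6+C\varepsilon}.$$
Summing over $R\le j\le N^\varepsilon$ proves (9.1). ∎

### 9.2. Proof of Corollary 3.6

For (c), Assumption 3.4 follows from Proposition 2.2 and Rosenthal's inequality.

For (b), condition on $A$. The eigenvectors are delocalized by (F3). Lyapunov's central limit theorem then shows that finitely many of the $\langle v,\psi_j\rangle$ converge to independent standard Gaussians. This gives Assumption 3.4(i). Next,
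$$\sum_jc_j(X_j-1)=v^{\mathsf T}Mv-\operatorname{tr}M,\qquad M=\sum_jc_j\psi_j\psi_j^{\mathsf T}.$$
The eighth moment of this quadratic form is at most $C\|M\|_{\rm HS}^8$ [BS, Lemma B.26]. This gives Assumption 3.4(ii). The argument also covers independent, non-identically distributed coordinates with uniformly bounded sixteenth moments.

For (a), let $A'$ be $A$ without its first row and column, and let $v$ be the first column without its diagonal entry. The Householder form $J$ has
$$b_1=A_{11}=O_{\mathbb P}(N^{-1/2}),\qquad a_1=|v|=1+O_{\mathbb P}(N^{-1/2}).$$
The rest of $J$ is the Jacobi matrix $J'$ of $A'$ with starting vector $v$. The vector $\sqrt Nv$ is independent of $A'$, so the argument for (b) applies to $J'$. The normalizing factor $1+O(1/N)$ and the shift of indices by one do not affect the limits.

This proves the convergence of $Y_N$. For the resolvents, let $z=2+w/n^2$ and $g=(z-J)^{-1}e_1$. The Schur complement formula gives
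$$(z-J)^{-1}-\big(0\oplus(z-J')^{-1}\big)=gg^{\mathsf T}/g_1.$$
After division by $n^2$, the right side has norm $|\operatorname{Im}g_1|/|g_1\operatorname{Im}w|$. This tends to zero, since Lemma 8.4 for $J'$ gives
$$g_1=\big(z-b_1-a_1^2\langle e_1,(z-J')^{-1}e_1\rangle\big)^{-1}\to1.\qquad∎$$

### 9.3. Proof of Theorem 4.1

Obtain $U$ by orthonormalizing $Z$, and run the block Lanczos algorithm for $k=2\lceil Kn\rceil$ steps. Let $J_k$ be the resulting $kr\times kr$ matrix. By Theorem 3.1, it is defined with probability tending to one, and its law is within $o(1)$ in total variation of its law for the GOE.

We regard the orthogonal complement of these $k$ blocks as one further block. Then $M=A+U\operatorname{diag}(\theta)U^{\mathsf T}$ is block tridiagonal. Its compression $M_k$ to the first $k$ blocks is $J_k$ with $\operatorname{diag}(\theta)$ added to the first block.

Below, "likely" means with probability tending to one as $N\to\infty$ and then $K\to\infty$.

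*Step 1: the Krylov space almost contains the top eigenvectors of $A$.* Let $\mathcal K$ be the span of the first $k/2$ blocks. Fix $j$ and put $d=\lfloor Kn/(3j+3)\rfloor$.

Let $Q$ be the degree $d$ Chebyshev polynomial of the second kind for the interval $[-4,\lambda_j]$, normalized by $Q(\lambda_j)=1$. Then $|Q(x)|\le C/(d\sqrt{\lambda_j-x})$ on $[-3,\lambda_j)$. Set
$$P(x)=Q(x)^{2j+2}\prod_{i<j}\frac{x-\lambda_i}{\lambda_j-\lambda_i}.$$
We have $\deg P<k/2$, $P(\lambda_j)=1$, and $P(\lambda_i)=0$ for $i<j$. Rigidity and simplicity of the Airy process give
$$\max_{i>j}i^{4/3}|P(\lambda_i)|=O_{\mathbb P}(K^{-4}).$$
Applying $P(A)$ to the first column of $Z$ shows that $\operatorname{dist}(\psi_j,\mathcal K)=O_{\mathbb P}(K^{-4})$.

For a unit vector $v\perp\mathcal K$,
$$\langle v,Av\rangle\le\lambda_{R+1}+(\lambda_1-\lambda_{R+1})\sum_{j\le R}\operatorname{dist}(\psi_j,\mathcal K)^2.$$
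Take $R$ large and then $K$ large. It is then likely that the compression $A^\perp$ of $A$ to $\mathcal K^\perp$ satisfies
$$\lambda_1(A^\perp)\le\lambda_r(A)-n^{-2}.\tag{9.3}$$

*Step 2: truncation, uniformly in $\theta$.* Choose functions $\chi_1,\chi_2$ of the block index with $\chi_1^2+\chi_2^2=1$ and increments $O(1/k)$. Require $\chi_2=0$ on the first $k/2$ blocks and $\chi_1=0$ from block $k$ on.

The $(a,b)$ block of $M-\chi_1M\chi_1-\chi_2M\chi_2$ equals
$$\tfrac12M_{ab}\sum_{i=1,2}\big(\chi_i(a)-\chi_i(b)\big)^2.$$
So this matrix has norm at most $C\|A\|k^{-2}$, whatever $\theta$ is. The map $v\mapsto(\chi_1v,\chi_2v)$ is an isometry. When $\|A\|\le3$, the minimax principle gives
$$\lambda_i(M_k)\le\lambda_i(M)\le\max\big(\lambda_i(M_k),\lambda_1(A^\perp)\big)+Ck^{-2}.$$
For $i\le r$ we have $\lambda_i(M)\ge\lambda_r(A)$. By (9.3), it is therefore likely that
$$0\le\lambda_i(M)-\lambda_i(M_k)\le Ck^{-2}\qquad\text{for all }\theta\text{ and }i\le r.\tag{9.4}$$
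This holds both for $A$ and for the GOE.

*Step 3: anticoncentration.* For the GOE, the diagonal blocks of $J_k$ are independent of each other and of the off-diagonal blocks. They are Gaussian, with entry variances $(1+\delta_{ij})/N$ [BV2]. Hence $\operatorname{tr}J_k/(kr)$ has law $\mathcal N(0,2/(Nkr))$ and is independent of the traceless part of $J_k$.

Each $\lambda_i(M_k)$ thus has density at most $C\sqrt{Nk}$. It lies in a given interval of length $Ck^{-2}$ with probability $O(K^{-3/2})$.

Combine this with (9.4) and the total variation bound for $J_k$. Letting $N\to\infty$ and then $K\to\infty$ proves the theorem. ∎
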